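# On the worst-case duality gap of $p$-th power Lagrangian for quadratic optimization over concentric ellipsoids

Claude

*Autonomous unpublished manuscript*

Wu and Luo [H.X. Wu and H.Z. Luo, *A note on the existence of saddle points of $p$-th power Lagrangian for constrained nonconvex optimization*, Optimization (2012)] obtain a global saddle point for all sufficiently large $p$ when, among other conditions, the global solutions share a multiplier. They leave open the size of $p$ and the case of different multipliers. In this article, we ask how good the dual bound is at a given $p$, with no assumption on solutions or multipliers. For quadratic objectives over $m$ concentric ellipsoids in arbitrary dimension, we determine the worst ratio of the dual value to the optimal value up to a factor $1+o(1)$ as $m\to\infty$, uniformly in $p\ge1$. The ratio has order $\min\{m^{1/(2p)},\ln m\}$ and a threshold at $p_c=\ln m/(2\ln\ln m)$. For fixed $\epsilon>0$, it is asymptotic to $2\ln m$ when $p\le(1-\epsilon)p_c$, exactly as for the classical Lagrangian, and to $\min_{N\in\mathbb N}(N+m^{1/(2p)}-1)^2/N$ when $p\ge(1+\epsilon)p_c$.

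**Keywords:** nonconvex quadratic optimization; $p$-th power Lagrangian functions; duality gap; saddle points; alternating forms

**AMS Subject Classifications:** 90C26; 90C46; 90C20

## 1. Introduction

We study the nonconvex quadratic program

$$(P)\qquad \min\ f(x)=x^TQx+c^Tx\quad \text{s.t. } g_i(x)=x^TB_ix\le1,\ \ i=1,\dots,m,\quad x\in\mathbb R^n,$$

where $Q$ is symmetric and each $B_i$ is positive semidefinite. This class contains quadratic optimization over boxes and over polytopes symmetric about the origin, as well as Example 3.2 of [15].

The $p$-th power Lagrangian $L_1$ of Li [6] is the classical Lagrangian of the problem obtained by raising a positive objective and the constraints to the power $p$. Xu [16] transformed the constraints only. For $(P)$, this gives

$$L_2(x,\lambda,p)=f(x)+\sum_{i=1}^m\lambda_i\big([g_i(x)]^p-1\big),\qquad d_p=\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in\mathbb R^n}L_2(x,\lambda,p).\tag{1}$$

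The dual value $d_p$ is at most the optimal value $f^*$, with equality if there is a global saddle point. Li and Sun [8] proved that such a point exists for large $p$ under hypotheses that include compactness and uniqueness of the solution. Wu and Luo [15] removed these two hypotheses, and Dolgopolik [1] characterized existence through a localization principle. All these results need a multiplier common to the global solutions, and none says how large $p$ must be. Both limitations are pointed out in [15]. Without a common multiplier, the gap can be positive for every $p$ (Example 3.1). One then needs to know how much of it a given exponent removes.

Two estimates are available for the ratio $d_p/f^*$. For $p=1$, the dual is the semidefinite relaxation. Nemirovski, Roos and Terlaky [10] showed that its ratio is $O(\ln m)$ and that this order is attained; see also He, Luo, Nie and Zhang [5]. For $c=0$, equal multipliers give the bound $m^{1/p}$. This is the comparison of a $p$-norm with a maximum that underlies the surrogate method of [7].

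Our aim is to find the worst ratio $G(m,p)$ for all $p$. Theorem 2.2 gives an explicit formula that is asymptotically exact as $m\to\infty$, uniformly in $p\ge1$. With $M=m^{1/(2p)}$, it yields the following regimes.

| Range | $G(m,p)$ is asymptotic to |
|---|---|
| $M$ bounded | $\min_{N\in\mathbb N}(N+M-1)^2/N$ |
| $1\ll M\ll p$ | $4M$ |
| $p\ll M\le\log_2m$ | $M$ |
| $M\gg\ln m$ | $2\ln m$ |

The formula also covers the transitions between these ranges, and the same result holds for $L_1$. Thus no fixed power, and indeed no power $o(\ln m/\ln\ln m)$, improves even the leading constant of the classical worst case. Beyond the threshold, the ratio has the order of the square root of the elementary bound $m^{1/p}$.

The upper bound adapts the random sign rounding of [5,10]. It treats large summands separately, in the manner of Fuk and Nagaev [3]. The main difficulty is the lower bound, because the natural extremal problem (Example 3.2) has exponentially too many constraints. We replace it by a problem of dimension $m^{o(1)}$ built from alternating forms over a finite field. Its analysis borrows the local-to-global idea of low-degree tests [14] and uses dependent random choice [2].

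## 2. Main results

Since $f^*\le f(0)=0$, the following assumption excludes only unbounded feasible sets and problems solved by the origin.

**Assumption 2.1** The matrices $B_i$ are positive semidefinite, their sum is positive definite, and $f^*<0$.

For $p\ge1$, let $G(m,p)$ be the supremum of $d_p/f^*$ over all $n$ and all problems $(P)$ with $m$ constraints satisfying Assumption 2.1. Because $(z^p-1)/p$ is nondecreasing in $p$ for $z\ge0$, the ratio $d_p/f^*$ is nonincreasing in $p$. Throughout, $\mathbb N=\{1,2,\dots\}$ and

$$\ell=\ln m,\qquad r=2p,\qquad M=m^{1/r}.$$

For $y\in[0,1]$, put

$$I(y)=\tfrac12(1+y)\ln(1+y)+\tfrac12(1-y)\ln(1-y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}.$$

The quotient $I(y)/y^2$ increases from $1/2$ to $\ln2$. For a finite real vector $a$ and $s\ge0$, define

$$R(a,s)=\max\Big\{\sum_j|a_j|y_j: y_j\in[0,1],\ \sum_jI(y_j)\le s\Big\}=\inf_{\theta>0}\frac{s+\sum_j\ln\cosh(\theta a_j)}{\theta},\tag{2}$$

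$$T(a,s)=\max_{0\le t\le s}\big\{(e^{t/r}-1)\|a\|_\infty+R(a,s-t)\big\}.\tag{3}$$

The two expressions in (2) agree by convex duality, since $\ln\cosh\theta=\max_{0\le y\le 1}(|\theta|y-I(y))$.

When $a$ consists of $N$ ones, we write $R_N(s)$ and $T_N(s)$. Thus $R_N(s)=N$ if $s\ge N\ln2$, and otherwise $R_N(s)=Ny$ with $I(y)=s/N$. This formula defines $R_N$ for real $N>0$ as well. Finally, let

$$\Phi(m,p)=\inf_{N\in\mathbb N}\frac{T_N(\ell)^2}{N}=\inf_{N\in\mathbb N}\frac1N\max_{0\le s\le\ell}\big(Me^{-s/r}-1+R_N(s)\big)^2 .$$

**Theorem 2.2** *As $m\to\infty$,*

$$G(m,p)=(1+o(1))\,\Phi(m,p)\quad\text{uniformly in }p\ge1 .$$

*The asymptotic worst case is already attained with $c=0$, $Q$ negative definite and all $B_i$ of rank at most one.*

Until the end of the proof of this theorem, $o(1)$ denotes a quantity that depends only on $m$ and tends to zero. Constants in $O(\cdot)$ are absolute.

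The following facts are immediate from (2).

* $R(a,s)$ is nondecreasing in $s$, and $R(a,s)/s$ is nonincreasing.
* $R(a,s)\le\min\{\|a\|_1,\sqrt{2s}\,\|a\|_2\}$. Also, $R(a,s)=\|a\|_1$ if $s$ is at least the length of $a$, and $R(a,s)\ge\|a\|_2$ if $s\ge1$.
* $R_N(s)^2/N$ equals $N$ for $N\le s/\ln2$ and $sy^2/I(y)$ for larger $N$. Hence it is nondecreasing in $N$, is at least $\min\{N,s\}$, and is asymptotic to $2s$ as $N/s\to\infty$.

In particular,

$$\max\{M-1,R_N(\ell)\}\le T_N(\ell)\le M-1+R_N(\ell)\le M-1+N.\tag{4}$$

Letting $N\to\infty$ gives $\Phi\le2\ell$. We note that $M\le\ell^2$ is equivalent to $r\ge\ell/(2\ln\ell)$.

**Lemma 2.3**

(a) *If $s\ge1$ and $\Delta\ge0$, then $T(a,s+\Delta)\le(2e^{\Delta/r}-1+\Delta/s)\,T(a,s)$.*

(b) *If $M\ge\ell^2$ or $N\ge\ell^2$, then $T_N(\ell)^2/N\ge(2-o(1))\ell$.*

(c) *If $M\le\ell^2$, then $T(a,\ell)\ge(1-o(1))\sqrt\Phi\,\|a\|_2$ for every $a$.*

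*Proof* (a) Write $T=T(a,s)$, so that $T\ge\|a\|_2\ge\|a\|_\infty$. Consider the term with index $t$ in $T(a,s+\Delta)$. If $t\ge\Delta$, comparison with the term $t-\Delta$ of $T$ bounds it by $e^{\Delta/r}T+(e^{\Delta/r}-1)T$. If $t<\Delta$, it is at most $(e^{\Delta/r}-1)T+(1+\Delta/s)T$.

(b) For $N\ge\ell^2$, use $T_N(\ell)\ge R_N(\ell)$. For $N<\ell^2\le M$, use $T_N(\ell)\ge M-1$.

(c) We may assume $\|a\|_\infty=1$. Write $\|a\|_2^2=N+w^2$ with $N\in\mathbb N$ and $0\le w<1$, and let $a'=(1,\dots,1,w)$ have $N$ ones. The function $z\mapsto\ln\cosh(\theta\sqrt z)$ is concave, and the squared entries of $a'$ majorize those of $a$. So (2) gives $R(a,s)\ge R(a',s)\ge R_N(s)$.

If $N\ge\sqrt\ell$, then $T(a,\ell)\ge T_N(\ell)\ge\sqrt{\Phi N}$, which suffices. If $N<\sqrt\ell$, the choice $t=\ell-N-1$ gives

$$T(a,\ell)\ge e^{-(N+1)/r}(M-1+N+w)\ge(1-o(1))(M-1+N+w).$$

By (4), the inequality $M-1+N+w\ge\sqrt{\Phi(N+w^2)}$ holds at $w=0$ and at $w=1$. Its right side is convex in $w$, so it holds on $[0,1]$. ∎

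Next, we describe $d_p$ by random vectors. Part (b) below is a version of the separation argument behind Pietsch's domination theorem [12]. All random vectors in this article take finitely many values.

**Lemma 2.4** *Suppose that Assumption 2.1 holds and $c=0$, and put $h=-f$.*

(a) *If $\mathbb E[g_i(\xi)]^p\le1$ for all $i$, then $d_p\le\mathbb Ef(\xi)$.*

(b) *If $0<D<-d_p$, there is a random vector $\xi$ such that $h(\xi)=D$ always and $\mathbb E[g_i(\xi)]^p\le1$ for all $i$.*

Here $\mathbb E[g]^p$ means the expectation of $g^p$.

*Proof* Part (a) follows by taking expectations in (1).

If (b) fails, the convex hull of $\{([g_i(x)]^p)_{i}:h(x)=D\}$ is disjoint from the open set $\{z:z_i<1\text{ for all }i\}$. By separation, there are $w_i\ge0$ with sum one such that $\sum_iw_i[g_i(x)]^p\ge1$ whenever $h(x)=D$. Homogeneity and the concavity of $z^{1/p}$ give, for all $x$,

$$h(x)\le D\Big(\sum_iw_i[g_i(x)]^p\Big)^{1/p}\le D+\sum_i\frac{Dw_i}p\big([g_i(x)]^p-1\big).\tag{5}$$

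Hence $d_p\ge-D$, a contradiction. ∎

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and put $\eta=1/\ln\ell$. The estimates in the next lemma are of standard type; see [13] for (a) and [5] for a sharper form of (b).

**Lemma 2.5**

(a) *Let $\|v\|=(v^TBv)^{1/2}$ with $B$ positive semidefinite. If $\|v_j\|\le a_j$ for all $j$, then $\mathbb P\{\|\sum_j\sigma_jv_j\|>R(a,s)\}\le2e^{-s}$.*

(b) *For every quadratic form $h$, $\ \mathbb P\{h(\sum_j\sigma_jv_j)\ge\sum_jh(v_j)\}\ge1/324$.*

(c) *For large $m$, every $a$ and $1\le s\le\ell$,*

$$\mathbb P\Big\{\sum_j\sigma_ja_j\ge(1-\eta)R(a,s)\Big\}\ge\exp(-s-\ell^{3/4}).$$

*Proof* (a) The function $z\mapsto\cosh(\theta\sqrt z)$ is convex and $|u^TBv|\le\|u\|\|v\|$. Therefore

$$\cosh(\theta\|u+v\|)+\cosh(\theta\|u-v\|)\le2\cosh(\theta\|u\|)\cosh(\theta\|v\|).$$

By induction, $\mathbb E\cosh(\theta\|\sum_j\sigma_jv_j\|)\le\prod_j\cosh(\theta a_j)$. Now apply Markov's inequality, $\cosh z\ge e^z/2$ and (2).

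(b) The difference $Z=h(\sum_j\sigma_jv_j)-\sum_jh(v_j)$ has mean zero and degree at most two in the signs. We may assume that it is not identically zero. Bonami's inequality [11, Chapter 9] states that $\mathbb EZ^4\le81(\mathbb EZ^2)^2$. With Hölder's inequality, it gives

$$\tfrac19(\mathbb EZ^2)^{1/2}\le\mathbb E|Z|=2\,\mathbb E\max\{Z,0\}\le2(\mathbb EZ^2)^{1/2}\,\mathbb P\{Z>0\}^{1/2}.$$

(c) We may assume $a\ge0$ and $a\neq0$. Let $y$ attain the maximum in (2), and let $\mathbb P'$ make the signs independent with means $y_j$. Under $\mathbb P'$, the sum has mean $R(a,s)$ and variance at most $\|a\|_2^2\le R(a,s)^2$. By Cantelli's inequality, the event has $\mathbb P'$-probability at least $\eta^2/2$.

Under $\mathbb P'$, the log-likelihood ratio $\sum_j\ln(1+y_j\sigma_j)$ has mean $\sum_jI(y_j)\le s$ and variance

$$\sum_{y_j<1}(1-y_j^2)\operatorname{artanh}^2y_j\le\sum_jy_j^2\le2\ell .$$

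It therefore exceeds $s+\sqrt{8\ell}/\eta$ with $\mathbb P'$-probability at most $\eta^2/4$. So the event has $\mathbb P$-probability at least $(\eta^2/4)\exp(-s-\sqrt{8\ell}/\eta)$. ∎

Our upper bound holds for every finite $m$.

**Theorem 2.6** *For all $m,N\in\mathbb N$ and $p\ge1$,*

$$G(m,p)\le\min\big\{2(\ell+9),\ N^{1/p}\,T_N(\ell+9)^2/N\big\}.$$

*Proof* Replace $f$ by $x^TQx+x_0c^Tx$ and add the constraint $x_0^2\le1$. The optimal value is unchanged, since the minimum is attained with $x_0=\pm1$ and the feasible set is symmetric. The dual value does not increase, as one sees by setting $x_0=1$. We may therefore assume that $c=0$ and that there are at most $2m$ constraints.

Put $h=-f$, $\|x\|_{(i)}=\sqrt{g_i(x)}$ and $s=\ell+9$. Fix $0<D<-d_p$ and take $\xi$ from Lemma 2.4(b). We will use

$$2m\cdot2e^{1-s}=4e^{-8}<1/324.\tag{6}$$

For the first bound, let $\xi$ take the value $x^j$ with probability $\pi_j$, and put $v_j=\sqrt{\pi_j}\,x^j$. Then $\sum_jh(v_j)=D$ and $\sum_j\|v_j\|_{(i)}^2\le1$. By Lemma 2.5(a), (b) and (6), some signed sum $\zeta$ of the $v_j$ satisfies $h(\zeta)\ge D$ and $g_i(\zeta)\le2s$ for all $i$. Scaling $\zeta$ gives $-f^*\ge D/(2s)$.

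For the second bound, let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, independent of the signs, and put $\zeta=\sum_j\sigma_j\xi_j$. By Lemma 2.5(b), $h(\zeta)\ge ND$ with probability at least $1/324$. Fix $i$ and define

$$\beta=N^{1/r},\qquad Z_j=\max\{1,\|\xi_j\|_{(i)}/\beta\},\qquad t=r\sum_j\ln Z_j .$$

Since $\mathbb EZ_j^r\le1+1/N$, we have $\mathbb Ee^t\le e$. The vectors $v_j=\xi_j/(\beta Z_j)$ satisfy $\|v_j\|_{(i)}\le1$ and $\|\xi_j/\beta-v_j\|_{(i)}=Z_j-1$. As $\sum_j(Z_j-1)\le\prod_jZ_j-1$, it follows that

$$\|\zeta\|_{(i)}/\beta\le e^{t/r}-1+\Big\|\sum_j\sigma_jv_j\Big\|_{(i)}.$$

Conditionally on $\xi_1,\dots,\xi_N$, the right side exceeds $T_N(s)$ with probability at most $2e^{t-s}$. This is trivial for $t>s$, and follows from (3) and Lemma 2.5(a) for $t\le s$. Thus

$$\mathbb P\{\|\zeta\|_{(i)}>\beta T_N(s)\}\le2e^{1-s}.$$

By (6), some realization satisfies $h(\zeta)\ge ND$ and $g_i(\zeta)\le\beta^2T_N(s)^2$ for all $i$. Hence $-f^*\ge ND/(\beta^2T_N(s)^2)$. Letting $D\uparrow-d_p$ proves both bounds. ∎

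For the lower bound, we need the $\varepsilon$-net theorem of Haussler and Welzl [4] (see [9, Section 10.2]) in the following form. *Given a finitely supported probability measure on $\mathbb R^n$ and $0<\varepsilon\le1/2$, some $O(n\varepsilon^{-1}\ln\varepsilon^{-1})$ points of its support meet every closed half-space of measure at least $\varepsilon$.*

**Theorem 2.7** *For large $m$ and every $p\ge1$, there is a problem $(P)$ satisfying Assumption 2.1, with $c=0$, $Q$ negative definite and $\operatorname{rank}B_i\le1$, for which $d_p/f^*\ge(1-o(1))\Phi(m,p)$.*

*Proof* It suffices to treat $M\le\ell^2$. Indeed, at the exponent for which $M=\ell^2$, Lemma 2.3(b) gives $\Phi\ge(2-o(1))\ell$. The problem constructed for that exponent then serves all smaller exponents, because the ratio is nonincreasing in $p$ and $\Phi\le2\ell$.

Let $k=\lceil\ell^{1/4}\rceil$, and choose a prime $q$ with $e^{4\sqrt\ell}\le q\le2e^{4\sqrt\ell}$. Let $V=\mathbb F_q^k$, let $V^*$ be its dual, and let $\Omega$ be the space of alternating bilinear forms on $V$. Then

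$$\ln|\Omega|=\binom k2\ln q\ge\ell,\qquad k\ln q=O(\ell^{3/4}).\tag{7}$$

Averages over $u,v\in V$ are taken with $u,v$ independent and uniform.

We consider arrays $x=(x_u)_{u\in V}$ with $x_u\in\mathbb R^{V^*}$. For $\omega\in\Omega$, let $\delta^\omega$ be the array in which $\delta^\omega_u$ is the unit vector indexed by the functional $\omega(u,\cdot)$. The decision space and the objective are

$$H=\operatorname{span}\{\delta^\omega:\omega\in\Omega\},\qquad f=-h,\qquad h(x)=\mathbb E_u\|x_u\|_2^2 .$$

Thus $h$ is positive definite, $h(\delta^\omega)=1$ and $n=\dim H\le q^{2k}$. For a subspace $W\subseteq V$ and $\omega\in\Omega$, define the linear functional

$$S_{W,\omega}(x)=\frac1{|W|-1}\sum_{u\in W\setminus\{0\}}x_u(\omega(u,\cdot)),$$

with $S_{\{0\},\omega}=0$. Our first claim says that large coordinates in many blocks $x_u$ are detected by a single form.

**Claim 2.1** *Let $x\in H$, $h(x)=1$ and $\alpha\ge\ell^{-2}$. Suppose that for each $u$ in a set $U\subseteq V$ of density at least $\ell^{-2}$ there is $\varphi_u\in V^*$ with $x_u(\varphi_u)\ge\alpha$. Then there is $\omega\in\Omega$ such that, for each $1\le j\le k$, at least half of the $j$-dimensional subspaces $W$ satisfy $S_{W,\omega}(x)\ge(1-\eta)\alpha$.*

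Write $x=\sum_\omega a(\omega)\delta^\omega$. Since the forms are alternating, $\varphi_u(u)=0$ for $u\in U$. Define $\chi$ on $\mathbb F_q$ by $\chi(0)=1$ and $\chi(z)=-1/(q-1)$ for $z\ne0$. Define $A_{u,v}\in\mathbb R^{\mathbb F_q}$ by

$$A_{u,v}(y)=\sum_{\omega\in\Omega}a(\omega)\chi(\omega(u,v)-y)=\sum_{\psi\in V^*}x_u(\psi)\chi(\psi(v)-y).$$

We have $\mathbb E_v\chi(\psi(v))=0$ for $\psi\ne0$, and $\sum_y\chi(z-y)\chi(z'-y)=\frac q{q-1}\chi(z-z')$. Together with $\omega(v,v)=0$, these identities give

$$\mathbb E_vA_{u,v}(\varphi(v))=x_u(\varphi),\qquad \mathbb E_{u,v}\|A_{u,v}\|_2^2=\frac q{q-1}\le2,\qquad A_{u+zv,v}=A_{u,v}\tag{8}$$

for all $\varphi\in V^*$ and $z\in\mathbb F_q$.

*Step 1: many pairs agree.* Say that $w,w'\in U$ *agree* if $\varphi_w(w')=-\varphi_{w'}(w)$. Let $\rho$ be the density of agreeing pairs in $V^2$. Let $\nu_{u,v}(y)$ be the fraction of $z\in\mathbb F_q$ for which $u+zv\in U$ and $\varphi_{u+zv}(v)=y$. For each $z$, the pair $(u+zv,v)$ is uniform on $V^2$. Hence (8) gives

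$$\ell^{-4}\le\mathbb E_{u,v}\big[\mathbf 1_U(u)A_{u,v}(\varphi_u(v))\big]=\mathbb E_{u,v}\langle A_{u,v},\nu_{u,v}\rangle\le\big(2\,\mathbb E_{u,v}\|\nu_{u,v}\|_2^2\big)^{1/2}.$$

For $z\ne z'$, the pair $(w,w')=(u+zv,u+z'v)$ is uniform on $V^2$, and $v=(w-w')/(z-z')$. For $w,w'\in U$, the equality $\varphi_w(v)=\varphi_{w'}(v)$ therefore holds exactly when $w$ and $w'$ agree. So $\mathbb E\|\nu_{u,v}\|_2^2\le\rho+1/q$, and $\rho\ge\ell^{-9}$ for large $m$.

*Step 2: a global form.* Choose $v_1,\dots,v_k\in V$ independently and uniformly, and let $U'$ consist of the points that agree with all of them. By Jensen's inequality, the expected density of $U'$ is at least $\rho^k$. The $v_j$ are linearly dependent with probability at most $2/q$. Hence, for some basis $v_1,\dots,v_k$, the density of $U'$ is at least

$$\ell^{-9k}-2/q\ge q^{-1/2},$$

where we used $k\ln\ell=o(\ln q)$. Define a bilinear form $\omega$ by $\omega(u,v_j)=-\varphi_{v_j}(u)$. For $u\in U'$, we have $\omega(u,\cdot)=\varphi_u$, and so $\omega(u,u)=0$. By the Schwartz–Zippel lemma, a nonzero quadratic polynomial vanishes on a set of density at most $2/q$. Therefore $\omega\in\Omega$.

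*Step 3: from $U'$ to most of $V$.* Put $b(u)=x_u(\omega(u,\cdot))$ and $F(u,v)=A_{u,v}(\omega(u,v))$. By (8),

$$b(u)=\mathbb E_vF(u,v),\qquad F(u+zv,v)=F(u,v),\qquad\mathbb EF^2\le2 .$$

Let $b_0=b-\mathbb Eb$. Since the $q$ points $u+zv$ are pairwise independent and uniform,

$$\mathbb Eb_0^2=\mathbb E_{u,v}\big[F(u,v)b_0(u)\big]=\mathbb E_{u,v}\Big[F(u,v)\,\frac1q\sum_zb_0(u+zv)\Big]\le\big(2\,\mathbb Eb_0^2/q\big)^{1/2}.$$

Thus $\mathbb Eb_0^2\le2/q$. As $b\ge\alpha$ on $U'$, it follows that $\mathbb Eb\ge\alpha-\sqrt2\,q^{-1/4}$.

A uniform nonzero point of a uniform $j$-dimensional subspace is uniform on $V\setminus\{0\}$. Hence $\mathbb E_W(S_{W,\omega}(x)-\mathbb Eb)^2\le4/q$. By Markov's inequality, at least half of the subspaces satisfy

$$S_{W,\omega}(x)\ge\alpha-\sqrt2\,q^{-1/4}-\sqrt{8/q}\ge(1-\eta)\alpha .$$

This proves Claim 2.1.

We now define a random constraint. For $0\le j\le k$, put

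$$t_j=\Big[\binom k2-\binom{k-j}2\Big]\ln q .$$

Then $t_0=0$, $t_k\ge\ell$ and $0\le t_{j+1}-t_j\le k\ln q$. If $\dim W=j$, the forms vanishing on $W\times V$ correspond to the alternating forms on $V/W$. They therefore make up a fraction $e^{-t_j}$ of $\Omega$. The functional $S_{W,\omega}$ depends only on the restriction of $\omega$ to $W\times V$.

Choose $j$ uniformly among the indices with $t_j\le\ell$, and then a uniform $j$-dimensional subspace $W$. Independently, choose uniform $\omega\in\Omega$ and $u\in V$, and independent uniform signs $\sigma_*$ and $\sigma_\varphi$ $(\varphi\in V^*)$. Define

$$\Lambda(x)=\sigma_*\,(e^{t_j/r}-1)\,S_{W,\omega}(x)+\sum_{\varphi\in V^*}\sigma_\varphi\,x_u(\varphi).\tag{9}$$

**Claim 2.2** *Let $\xi=\delta^{\omega'}$ with $\omega'$ uniform on $\Omega$. Every realization of $\Lambda$ satisfies $\mathbb E|\Lambda(\xi)|^r\le\beta^r$, where $\beta=2^{1/r}(1+\ell^2/q)\le1+o(1)$.*

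The second term in (9) equals $\pm1$ at $\xi$. If $\omega'=\omega$ on $W\times V$, which has probability $e^{-t_j}$, then $|\Lambda(\xi)|\le e^{t_j/r}$. Otherwise, the points $w\in W$ with $\omega'(w,\cdot)=\omega(w,\cdot)$ form a proper subspace of $W$. Then $0\le S_{W,\omega}(\xi)\le1/q$, and $|\Lambda(\xi)|\le1+M/q$. Therefore $\mathbb E|\Lambda(\xi)|^r\le1+(1+\ell^2/q)^r\le\beta^r$.

**Claim 2.3** *Put $\ell'=\ell-\ell^{4/5}$. There are $\gamma=(1-o(1))\sqrt\Phi$ and $\varepsilon=\exp(-\ell'-O(\ell^{3/4}))$ such that $\mathbb P\{\Lambda(x)\ge\gamma\}\ge\varepsilon$ for every $x\in H$ with $h(x)=1$.*

By (7), prescribing the indices $j$ and $u$ in (9) costs a factor $\exp(-O(\ell^{3/4}))$ in probability.

Suppose first that $\|x_u\|_2^2\ge2\ell$ for some $u$. Prescribe this $u$ and $j=0$, and apply Lemma 2.5(c) with $s=1$. With the required probability,

$$\Lambda(x)\ge(1-\eta)\sqrt{2\ell}\ge(1-\eta)\sqrt\Phi .$$

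Otherwise, the set $U_0=\{u:\|x_u\|_2^2\ge1-\eta\}$ has density at least $\eta/(2\ell)\ge2\ell^{-2}$. Let $u_0$ minimize $\|x_u\|_\infty$ over $U_0$, and write $a=x_{u_0}$ and $\alpha=\|a\|_\infty$. We prescribe $u=u_0$ and distinguish two cases.

**Case 1** $\alpha<\ell^{-2}$. The numbers $y_\varphi=(1-\eta)\sqrt{2\ell'}\,|a(\varphi)|/\|a\|_2$ are $O(\ell^{-3/2})$. Therefore

$$\sum_\varphi I(y_\varphi)=(1-\eta)^2\ell'\,(1+O(\ell^{-3}))\le\ell' .$$

By (2), $R(a,\ell')\ge(1-\eta)\sqrt{2\ell'}\,\|a\|_2\ge(1-o(1))\sqrt\Phi$. Prescribing $j=0$ and applying Lemma 2.5(c) with $s=\ell'$ gives the assertion.

**Case 2** $\alpha\ge\ell^{-2}$. Every block indexed by $U_0$ has a coordinate of modulus at least $\alpha$. So Claim 2.1 applies to $x$ or to $-x$, and yields a form $\omega_0$.

Let $t\in[0,\ell']$ attain the maximum defining $T(a,\ell')$. Prescribe the least $j$ with $t_j\ge t$. This index is admissible, because $t_j\le t+k\ln q\le\ell$ for large $m$. With conditional probability at least $\frac14e^{-t_j}$, the first term of (9) is at least $(1-\eta)(e^{t/r}-1)\alpha$. For $j=0$ this is trivial. For $j\ge1$, it suffices that $W$ be one of the subspaces in Claim 2.1, that $\omega=\omega_0$ on $W\times V$, and that $\sigma_*$ have the correct sign.

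Independently, Lemma 2.5(c) with $s=\max\{1,\ell'-t\}$ shows that the second term is at least $(1-\eta)R(a,\ell'-t)$ with probability at least $\exp(-s-\ell^{3/4})$. Since $t_j+s\le\ell'+1+k\ln q$, we obtain

$$\Lambda(x)\ge(1-\eta)\,T(a,\ell')$$

with probability at least $\exp(-\ell'-O(\ell^{3/4}))$. Finally, $\ell^{4/5}/r\le2\ell^{-1/5}\ln\ell$, so Lemma 2.3(a) and (c) give $T(a,\ell')\ge(1-o(1))\sqrt\Phi$. This proves Claim 2.3.

To finish, apply the $\varepsilon$-net theorem to the distribution of $\Lambda$ in the dual space of $H$ and to the half-spaces $\{\Lambda:\Lambda(x)\ge\gamma\}$. The net has size

$$O(q^{2k}\varepsilon^{-1}\ln\varepsilon^{-1})=\exp\big(\ell-\ell^{4/5}+O(\ell^{3/4})\big)\le m .$$

After repeating some of its members, we have realizations $\Lambda_1,\dots,\Lambda_m$ such that

$$\max_i\Lambda_i(x)^2\ge\gamma^2h(x)\qquad\text{for all }x\in H .$$

Put $g_i=\Lambda_i^2/\beta^2$. Then Assumption 2.1 holds and $-f^*\le\beta^2/\gamma^2$. On the other hand, Claim 2.2 and Lemma 2.4(a) give $d_p\le\mathbb Ef(\xi)=-1$. Hence $d_p/f^*\ge\gamma^2/\beta^2\ge(1-o(1))\Phi$. ∎

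*Proof of Theorem 2.2* In view of Theorem 2.7, it remains to show that $G(m,p)\le(1+o(1))T_N(\ell)^2/N$ for every $N$. If $M\ge\ell^2$ or $N\ge\ell^2$, this follows from the first bound of Theorem 2.6 and Lemma 2.3(b). Otherwise $N^{1/p}\le\exp(8(\ln\ell)^2/\ell)$, and it follows from the second bound and Lemma 2.3(a). ∎

Theorem 2.2 also holds for the full $p$-th power Lagrangian. Let $X$ contain the feasible set, let $f+C>0$ on $X$, and put

$$L_1(x,\lambda,p)=[f(x)+C]^p+\sum_i\lambda_i([g_i(x)]^p-1),\qquad \tilde d_p=\Big(\sup_{\lambda\ge0}\inf_{x\in X}L_1(x,\lambda,p)\Big)^{1/p}-C .$$

Then $\tilde d_p\ge-C$. For $-C<d<d_p$, the inequality $(f+C)^p\ge(d+C)^p+p(d+C)^{p-1}(f-d)$ shows that $\tilde d_p\ge d$. Thus $\tilde d_p\ge d_p$, and the upper bound carries over. For the problems of Theorem 2.7, let $X$ be a ball containing the feasible set and all $\delta^\omega$. Since $f(\xi)=-1$ always, taking expectations gives $\tilde d_p\le-1$. So the lower bound carries over too.

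We now evaluate $\Phi$. For $M\ge1$, let

$$\Psi(M)=\min_{N\in\mathbb N}\frac{(N+M-1)^2}{N}.$$

We have $4(M-1)\le\Psi(M)\le4M$, where the upper bound comes from $N=\lfloor M\rfloor$. Also, $\Psi(M)=M^2$ exactly when $M\le1+\sqrt2$.

**Corollary 2.8** *Let $m\to\infty$ and $p=p(m)\ge1$.*

(i) $(1-o(1))\min\{M,\ell\}\le G(m,p)\le(1+o(1))\min\{4M,2\ell\}$.

(ii) *If $M/p\to0$, then $G(m,p)\sim\Psi(M)$. This holds for $p\ge(1+\epsilon)\ell/(2\ln\ell)$ with $\epsilon>0$ fixed.*

(iii) *If $M/p\to\infty$ and $M=O(\ell)$, then $G(m,p)\sim yM$. Here $y=1$ if $M\le\ell/\ln2$, and otherwise $y\in(0,1)$ solves $y/I(y)=M/\ell$.*

(iv) *If $M/\ell\to\infty$, then $G(m,p)\sim2\ell$. This holds for $p\le(1-\epsilon)\ell/(2\ln\ell)$ with $\epsilon>0$ fixed.*

*Proof* By Theorem 2.2, we may replace $G$ by $\Phi$. Write $T_N=T_N(\ell)$. We know that $\Phi\le\min\{\Psi(M),2\ell\}$, by (4), and that $T_N^2/N\ge\min\{N,\ell\}$.

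(i) Only the lower bound for $N<M$ remains. Taking $t=\ell$ and $t=\ell-1$ in (3) gives $T_N\ge\max\{M-1,Me^{-1/r}\}$. This is at least $(1-o(1))M$, as one sees by treating $M\ge\ell^2$ and $M\le\ell^2$ separately. Hence $T_N^2/N\ge(1-o(1))M$.

(ii) Since $M\ln M=\ell M/r=o(\ell)$, we have $M=o(\ell)$. For $N>4M$, therefore, $T_N^2/N\ge4M\ge\Psi(M)$. For $N\le4M$, taking $t=\ell-N$ gives

$$T_N\ge e^{-N/r}(M-1+N)\ge(1-o(1))(M-1+N).$$

(iii) Put $N_*=M/y$. Then $R_{N_*}(\ell)=M$, $N_*=O(M)$ and $N_*\to\infty$. For $N\le N_*$, we have $T_N^2/N\ge(M-1)^2/N_*$. For $N\ge N_*$, we have $T_N^2/N\ge R_N(\ell)^2/N\ge M^2/N_*$. So $\Phi\ge(1-o(1))yM$.

Conversely, take $N=\lfloor N_*\rfloor$ and $\kappa=\sqrt{M/r}\to\infty$. The quantity $Me^{-s/r}+R_N(s)$ is at most $M+\sqrt{2N\kappa r}$ for $s\le\kappa r$, and at most $Me^{-\kappa}+M$ for $\kappa r<s\le\ell$. Both bounds are $(1+o(1))M$.

(iv) For $N\le M$, we have $T_N^2/N\ge(M-1)^2/M\ge2\ell$ for large $m$. For $N\ge M$, we have $T_N^2/N\ge R_N(\ell)^2/N\ge(2-o(1))\ell$. ∎

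In particular, we obtain the exponent needed for a prescribed accuracy.

**Corollary 2.9** *Fix $K>1$, and let $p_K(m)=\inf\{p\ge1:G(m,p)\le K\}$. As $m\to\infty$,*

$$p_K(m)\sim\frac{\ln m}{2\ln M_K},\qquad M_K=1+\max_{N\in\mathbb N}\big(\sqrt{KN}-N\big).$$

*Proof* For fixed $M_0>1$ and $p=\ell/(2\ln M_0)$, Corollary 2.8(ii) gives $G(m,p)\to\Psi(M_0)$. This limit is less than $K$ if $M_0<M_K$, and greater than $K$ if $M_0>M_K$. The result follows because $G$ is nonincreasing in $p$. ∎

Thus the elementary exponent $\ln m/\ln K$ is asymptotically optimal exactly when $K\le3+2\sqrt2$. For large $K$, about half of it suffices.

## 3. Illustrated examples

The first example has no saddle point at any exponent. The second shows where the function $\Psi$ comes from.

**Example 3.1** Let $u_i=(\cos(i\pi/3),\sin(i\pi/3))^T$ and consider

$$\min\ -\|x\|_2^2\quad\text{s.t. } g_i(x)=(u_i^Tx)^2\le1,\ \ i=1,2,3,\quad x\in\mathbb R^2 .$$

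The feasible set is a regular hexagon. Its six vertices are the global solutions, and $f^*=-4/3$. Their multipliers are the three permutations of $(2/3,2/3,0)$, so the existence theorems of [15] do not apply.

On the circle $\|x\|_2^2=4/3$, we have $\sum_ig_i=\sum_ig_i^2=2$. For $p\ge2$, Jensen's inequality with the weights $g_i/2$ gives $\sum_ig_i^p\ge2$ on this circle. Hence (5) holds with $w_i=1/3$ and $D=\frac43(\frac32)^{1/p}$, so $d_p\ge-D$. The reverse inequality follows from Lemma 2.4(a), with $\xi$ a uniformly chosen vertex multiplied by $(3/2)^{1/(2p)}$. Therefore

$$d_p/f^*=(3/2)^{1/p}\qquad(p\ge2).$$

By monotonicity, the gap is positive for every $p\ge1$.

**Example 3.2** Fix $y\ge1$, put $n=\lceil y^{2p}\rceil$, and consider

$$\min\ -\|x\|_2^2\quad\text{s.t. }\big(\sigma^Tx+(y-1)\sigma_jx_j\big)^2\le1,\quad \sigma\in\{-1,1\}^n,\ \ j=1,\dots,n .$$

The feasible set is $\{x:\|x\|_1+(y-1)\|x\|_\infty\le1\}$. Its intersection with the cone $x_1\ge\dots\ge x_n\ge0$ is a simplex. The $N$-th nonzero vertex of this simplex has $N$ coordinates equal to $1/(N+y-1)$ and the others zero. Hence $f^*=-1/\Psi(y)$.

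If $\xi$ is a uniformly chosen coordinate vector, each constraint function $g$ satisfies $\mathbb E[g(\xi)]^p=(n-1+y^{2p})/n\le2$. After scaling $\xi$, Lemma 2.4(a) gives

$$d_p/f^*\ge2^{-1/p}\,\Psi(y).$$

This problem has $n2^n$ constraints. For fixed $y>1$ and $p\to\infty$, Theorem 2.7 reaches the same limiting ratio with only $n$ constraints. In (9), the functional $S_{W,\omega}$ takes the place of the coordinate $x_j$, and a random signed sum over one block takes the place of $\sigma^Tx$.

## 4. Conclusions

For quadratic objectives over $m$ concentric ellipsoids, we have found the asymptotic worst-case duality ratio of the $p$-th power Lagrangians, uniformly in $p\ge1$. The result requires no second-order condition, no uniqueness and no common multiplier. In the worst case, the transformation brings no asymptotic gain until $p$ is about $\ln m/(2\ln\ln m)$. A fixed ratio $K>1$ is reached at $p\sim\ln m/(2\ln M_K)$.

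These results concern the dual bound, and they leave the dimension unrestricted. They do not determine the exponent at which an exact saddle point appears in an individual problem. Natural next questions are the dependence of the worst case on $n$, and the corresponding formula for ellipsoids with different centres.
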